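\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theo}{Theorem}[section]
\newtheorem{Prop}{Proposition}[section]
\newtheorem{Lem}{Lemma}[section]
\newtheorem{Cor}{Corollary}[section]
\newtheorem{Rem}{Remark}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Almost sure convergence of the tapered covariance estimator for linear models with dependent errors: the role of the design}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the linear model with stationary errors, Caron showed that a tapered estimator of the asymptotic covariance of least squares converges in probability for every design satisfying Hannan's conditions. We determine how far this can be strengthened to almost sure convergence. We use nonnegative compactly supported kernels whose derivative has bounded variation, and bandwidths such that $h_n$ and $n/h_n$ increase to infinity. For every such bandwidth we construct a design and an error process satisfying Hannan's conditions for which the estimator is almost surely unbounded. This can happen under all of Caron's assumptions. We then find the exact range of bandwidths giving strong consistency for all errors satisfying Hannan's $\mathbb{L}^2$ condition, on two classes of designs. When the norms of the columns are doubling, the condition is $\sup_N\sum_{n=N}^{2^N}h_n/n^2<\infty$. When the leverages are $O(1/n)$, it is $h_n=o(n/\log\log n)$.
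\end{abstract}

\section{Introduction}

In a regression with serially correlated errors, standard errors depend on the whole autocovariance function. They are often recomputed as observations arrive, and the time at which sampling stops may depend on them. Convergence in probability says nothing about an estimator at such a time. For this reason the theory of sequential confidence intervals asks for strongly consistent variance estimators, see Glynn and Whitt~\cite{GW}.

We study this question for the model
\[Y=X\beta+\epsilon,\]
with a strictly stationary error process. Hannan~\cite{Hannan} proved the asymptotic normality of the least squares estimator under a projective condition on the errors, which requires only two moments, and under weak conditions on the design. Building on Caron and Dede~\cite{CD}, Caron~\cite{Caron} estimated the limiting covariance matrix $C$ by a matrix $C_n$ computed from tapered autocovariances of the residuals. His theorem gives convergence in probability for \emph{every} design allowed by Hannan, under a condition on the bandwidth $h_n$ in which the design does not appear.

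Strong consistency of lag-window estimators has mostly been studied for the long-run variance of a sample mean. Damerdji~\cite{Dam}, Flegal and Jones~\cite{FJ} and Vats, Flegal and Jones~\cite{VFJ} use strong invariance principles with a rate. Atchad\'e~\cite{Atch} treats geometrically ergodic chains with more than two moments and $h_n=O(\sqrt n)$. For HAC estimators, see de Jong~\cite{dJ} under mixing-type conditions, and Ge and Liu~\cite{GL} under polynomial decay of the functional dependence measure with more than two moments. Hannan's conditions provide no additional moment and no rate of decay, and they allow very irregular designs.

We show that, for almost sure convergence, the admissible bandwidths do depend on the design. For the kernels and monotone bandwidths of Section~2.2, the following table gives the necessary and sufficient condition for $C_n\to C$ to hold almost surely for all designs of a class and all errors satisfying Hannan's condition.

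\begin{center}
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{|l|l|}
\hline
Class of Hannan designs & Condition on the bandwidth\\ \hline
All designs & no bandwidth works\\ \hline
Doubling column norms & $\sup_N\sum_{n=N}^{2^N}h_n/n^2<\infty$\\ \hline
Leverages of order $1/n$ & $h_n=o(n/\log\log n)$\\ \hline
\end{tabular}
\end{center}

The counterexample behind the first line uses one regressor, whose modulus is at least $1$ and grows as slowly as we wish. So neither of the other two classes can be enlarged by replacing its defining constant with a function tending to infinity. There is however a simple repair: under the condition of the second line, the estimator updated only at the times $2^k$ is strongly consistent for all Hannan designs.

Several tools are borrowed. Proving a maximal inequality for stationary martingale differences and summing it over Hannan's projections is the method used by Cuny~\cite{Cuny} for the law of the iterated logarithm. Our maximal inequality uses the pathwise form of Doob's inequality of Acciaio et al.~\cite{ABPST}, an exponential supermartingale of Bercu and Touati~\cite{BT}, and a counting argument in the spirit of the oscillation inequalities of~\cite{JKRW}. Superposing rare events at widely separated scales is a usual way to build counterexamples for stationary processes, see for instance~\cite{DMV}.

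Section~2 gives the framework and Section~3 the results. Section~4 discusses usual designs and bandwidths. The proofs are in Section~5.

\section{Hannan's framework}

\subsection{Notations and definitions}

Let $\mathbb{T}$ be an invertible bimeasurable transformation preserving $(\Omega,\F,\PP)$. Let $\F_t=\mathbb{T}^{-t}(\F_0)$, $t\in\mathbb{Z}$, be a nondecreasing filtration with $\F_{-\infty}$ trivial, so that $\mathbb{T}$ is ergodic on $\F_\infty$. Put $P_t=\E(\cdot\,|\F_t)-\E(\cdot\,|\F_{t-1})$. We call $\epsilon_t=\epsilon_0\circ\mathbb{T}^t$ a \emph{Hannan process} if $\epsilon_0$ is centered, square integrable, $\F_\infty$-measurable, and
\begin{equation}
\|\epsilon\|_H:=\sum_{i\in\mathbb{Z}}\|P_0(\epsilon_i)\|_{\mathbb{L}^2}<\infty.\tag{C1}
\end{equation}
Its autocovariances satisfy $\sum_k|\gamma(k)|\le\|\epsilon\|_H^2$. We write $\Gamma_n=[\gamma(s-t)]_{1\le s,t\le n}$.

The design is a deterministic array $(x_{t,j})_{t\ge1,\,1\le j\le p}$, and $X$ is the matrix of its first $n$ rows. Let $d_j(n)^2=\sum_{t\le n}x_{t,j}^2$ and $D(n)=\mathrm{diag}(d_j(n))$. We speak of a \emph{Hannan design} if, for all $j,l$ and all $k\geq0$,
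\begin{gather}
d_j(n)\to\infty,\tag{C2}\\
\max_{t\le n}|x_{t,j}|/d_j(n)\to0,\tag{C3}\\
\rho_{j,l}(k)=\lim_{n\to\infty}\sum_{t=1}^{n-k}\frac{x_{t,j}x_{t+k,l}}{d_j(n)d_l(n)}\quad\text{exists},\tag{C4}\\
[\rho_{j,l}(0)]_{j,l}\quad\text{is positive definite}.\tag{C5}
\end{gather}
A Hannan design is \emph{doubling} if, for all $j$,
\begin{equation}
d_j(2n)=O(d_j(n)),\tag{D}\label{D}
\end{equation}
and \emph{flat} if, for all $j$,
\begin{equation}
\max_{t\le n}|x_{t,j}|/d_j(n)=O(n^{-1/2}).\tag{L}\label{L}
\end{equation}
By (C5), condition~\eqref{L} means that the largest leverage is $O(1/n)$. It gives $d_j(n-1)^2\ge(1-c/n)d_j(n)^2$, and therefore implies~\eqref{D}.

\subsection{The tapered estimator}

Let $\hat\beta$ be the least squares estimator. By~\cite{Hannan}, $D(n)(\hat\beta-\beta)$ is asymptotically normal with covariance matrix
\[C=\lim_{n\to\infty}D(n)(X^\top X)^{-1}X^\top\Gamma_nX(X^\top X)^{-1}D(n).\]
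Let $\hat\epsilon=Y-X\hat\beta$ and $\hat\gamma^*_k=n^{-1}\sum_{t=1}^{n-|k|}\hat\epsilon_t\hat\epsilon_{t+|k|}$. The estimator of~\cite{Caron} is
\[C_n=D(n)(X^\top X)^{-1}X^\top\widehat\Gamma^*_nX(X^\top X)^{-1}D(n),\qquad
\widehat\Gamma^*_n=\Big[K\Big(\frac{s-t}{h_n}\Big)\hat\gamma^*_{s-t}\Big]_{1\le s,t\le n}.\]
Theorem~3.1 and Corollary~3.1 of~\cite{Caron} show that $C_n\to C$ in $\mathbb{L}^1$ and in probability when
\begin{equation}
h_n\,\E\Big(\epsilon_0^2\Big(1\wedge\frac{h_n}{n}\epsilon_0^2\Big)\Big)\to0.\label{caron}
\end{equation}
If $\E(\epsilon_0^4)<\infty$, this holds as soon as $h_n=o(\sqrt n)$.

The following two assumptions are in force throughout the paper.
\begin{itemize}
\item[(K)] The kernel $K$ is even, nonnegative, Lipschitz and supported in $[-1,1]$, with $K(0)=1$. Its derivative has bounded variation.
\item[(B)] We have $1\le h_n\le n$, and both $h_n$ and $n/h_n$ are nondecreasing and tend to infinity.
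\end{itemize}
They are somewhat stronger than the corresponding assumptions of~\cite{Caron}. Assumption (K) implies that the Fourier transform of $K$ is integrable. It covers the Bartlett, Parzen and Tukey--Hanning kernels, and the trapezoidal kernel used in~\cite{Caron}. The monotonicity in (B) is customary for almost sure results, see~\cite{VFJ}.

\section{Almost sure behavior of the covariance estimator}

Our first result is that no bandwidth is suitable for all designs and all errors.

\begin{theo}\label{th1}
Assume (K) and (B). Let $\psi\ge1$ be any nondecreasing function tending to infinity. There exist a Hannan design with $p=1$ and $1\le|x_t|\le\psi(t)$ for all $t$, and a Hannan process, such that $0<C<\infty$ and
\[\limsup_{n\to\infty}C_n=+\infty\quad\text{a.s.}\]
If $h_n^3/n\to\infty$, the process can be chosen with $\E(\epsilon_0^4)<\infty$.
\end{theo}

Taking $h_n=n^{2/5}$, for which~\eqref{caron} follows from the fourth moment, we obtain:

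\begin{Cor}
The assumptions of Theorem~3.1 of~\cite{Caron} do not imply that $(C_n)$ is almost surely bounded.
\end{Cor}

For doubling designs, the range of bandwidths is described by a series.

\begin{theo}\label{th2}
Assume (K) and (B). The following statements are equivalent.
\begin{itemize}
\item[(a)] $C_n\to C$ a.s.\ for every doubling design and every Hannan process.
\item[(b)] $C_{2^k}\to C$ a.s.\ for every Hannan design and every Hannan process.
\item[(c)] The bandwidth satisfies
\begin{equation}
\sup_{N\ge1}\ \sum_{n=N}^{2^N}\frac{h_n}{n^2}<\infty.\label{S}
\end{equation}
\end{itemize}
If~\eqref{S} fails, there exist i.i.d.\ symmetric errors with variance $1$, and a doubling design with $p=1$ and $\sum_{t\le n}(x_t-1)^2=o(n)$, such that almost surely $C_{2^k}$ does not converge to $C=1$.
\end{theo}

For flat designs the range is strictly larger.

\begin{theo}\label{th3}
Assume (K) and (B). Then $C_n\to C$ a.s.\ for every flat design and every Hannan process if and only if
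\begin{equation}
\frac{h_n\log\log n}{n}\to0.\label{LL}
\end{equation}
If~\eqref{LL} fails, then for $x_t\equiv1$ and i.i.d.\ standard Gaussian errors, almost surely $C_{2^k}$ does not converge to $C=1$.
\end{theo}

\begin{Rem}
The three lower bounds have different causes. In Theorem~\ref{th3} it is the usual large deviation effect behind the law of the iterated logarithm. In Theorem~\ref{th2}, a large error at a point of high leverage moves $\hat\beta$, which shifts all the residuals. In Theorem~\ref{th1}, the empirical autocorrelation of the design runs through many shapes between times $n$ and $2n$, and one of them matches a burst already present in the errors.
\end{Rem}

\begin{Rem}
By conditioning, the positive statements extend to random designs that are independent of the errors and satisfy the relevant conditions almost surely.
\end{Rem}

\section{Examples}

Polynomial trends, periodic regressors and bounded stationary ergodic regressors satisfy~\eqref{L}, provided they are not identically zero. An unbounded square integrable stationary ergodic regressor satisfies~\eqref{D} almost surely, by the ergodic theorem, but not~\eqref{L}.

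Condition~\eqref{S} holds when $\sum_nh_n/n^2<\infty$. Hence, for a doubling design, every bandwidth $h_n=n^a$ with $0<a<1$ gives strong consistency with only two moments. In comparison, \eqref{caron} forces $h_n=o(\sqrt n)$ as soon as $\epsilon_0\neq0$. If $h_n=n/(\log n)^a$ for large $n$, then $C_n$ is strongly consistent on the class of flat designs for every $a>0$, and on the class of doubling designs exactly when $a>1$.

Finally, suppose nothing is known about the design beyond (C2)--(C5). By Theorem~\ref{th2}(b), the estimator $C_{2^{\lfloor\log_2n\rfloor}}$ is strongly consistent under~\eqref{S}. In particular, it remains consistent along any sequence of random sample sizes tending to infinity.

\section{Proofs}

\subsection{Preliminaries}

The letter $c$ denotes positive constants that may change from line to line. Sample sizes are large enough for $X^\top X$ to be invertible. We fix $\delta\in(0,1]$ such that $K\ge1/2$ on $[-\delta,\delta]$.

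For $k\ge1$, let $\Delta_k=\{n:2^{k-1}<n\le2^k\}$ and $M_k=2^k/h_{2^k}$. The sequence $M_k\ge1$ is nondecreasing. Let $m_k=2^{k-r_k}$ be the smallest power of two not less than $h_{2^k}$. By (B),
\begin{equation}
M_k/2\le2^{r_k}\le M_k,\qquad m_k/4\le h_n\le m_k\quad(n\in\Delta_k).\label{scale}
\end{equation}
Condition~\eqref{LL} is equivalent to $M_k/\log k\to\infty$. Since $\sum_{n\in\Delta_k}h_n/n^2$ is of exact order $1/M_k\le1$, condition~\eqref{S} is equivalent to
\begin{equation}
\sup_{b\ge1}\ \sum_{k:\ k\le b\le2^k}\frac1{M_k}<\infty.\label{S2}
\end{equation}
By monotonicity, \eqref{S2} implies $M_k\ge ck$. In particular \eqref{S} implies~\eqref{LL}.

Finite vectors are extended by zeros. For real sequences $y,z$, put
\[F_n(y,z;\lambda)=\frac1n\sum_{s,t=1}^nK\Big(\frac{s-t}{h_n}\Big)y_sz_t\cos((s-t)\lambda),\qquad F_n(y;\lambda)=F_n(y,y;\lambda).\]
Cut $\{1,\dots,2^k\}$ into $2^{r_k}$ consecutive \emph{blocks} $I$ of length $m_k$, and put
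\[Z_k(y;\lambda)=\sum_I\max_{t\in I}\Big|\sum_{s\in I,\,s\le t}y_se^{\ii s\lambda}\Big|^2,\qquad Z_k(y;\mu)=\int Z_k(y;\lambda)\,\mu(d\lambda),\]
where $\mu$ is a probability measure (or density) on $[-\pi,\pi]$. The map $y\mapsto Z_k(y;\mu)^{1/2}$ is a seminorm.

A Hannan process is the sum of the almost surely absolutely convergent series
\begin{equation}
\epsilon_t=\sum_{i\in\mathbb{Z}}P_{t+i}(\epsilon_t).\label{dec}
\end{equation}
For each $i$, the summand is a stationary martingale difference sequence for $(\F_{t+i})_t$. The $\mathbb{L}^2$ norms of the summands add up to $\|\epsilon\|_H$.

\begin{Lem}\label{basic}
Let $n\in\Delta_k$. Then:
\begin{itemize}
\item[(i)] $|F_n(y,z;\lambda)|\le c\,2^{-k}Z_k(y;\lambda)^{1/2}Z_k(z;\lambda)^{1/2}$, where $c$ depends only on $K$;
\item[(ii)] $Z_k(y;\lambda)\le m_k\sum_{t\le 2^k}y_t^2$ and $Z_k(y;\lambda)\le(\sum_{t\le2^k}|y_t|)^2$;
\item[(iii)] $\E Z_k(\epsilon;\mu)\le4\cdot2^k\|\epsilon\|_H^2$ for every Hannan process.
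\end{itemize}
\end{Lem}

\begin{proof}
By (K), $K(x)=\int_{(0,1]}(a-|x|)_+\,\nu(da)$, where $\nu$ is the finite signed measure $K''$ on $(0,\infty)$. Let $S_y(u,a)$ be the sum of the $y_te^{\ii t\lambda}$ over $t\in(u,u+ah_n]\cap[1,n]$. Then
\[F_n(y,z;\lambda)=\frac1{nh_n}\int\!\!\int_{\mathbb{R}}\mathrm{Re}\big(S_y(u,a)\overline{S_z(u,a)}\big)\,du\,\nu(da).\]
Let $O_b^2$ be the term of $Z_k(y;\lambda)$ given by the $b$-th block, with $O_b=0$ if there is no such block. For $(b-1)m_k\le u<bm_k$ we have $|S_y(u,a)|\le2O_b+O_{b+1}$. Hence $\int|S_y(u,a)|^2du\le9m_kZ_k(y;\lambda)$, and (i) follows from the Cauchy--Schwarz inequality and~\eqref{scale}. Point (ii) is immediate. Point (iii) follows from~\eqref{dec} and the inequalities of Minkowski and Doob.
\end{proof}

When $p=1$, we drop the column index and write
\[\hat\rho_n(s)=\frac1{d(n)^2}\sum_{t=1}^{n-|s|}x_tx_{t+|s|},\qquad g_n(\lambda)=\frac1{2\pi d(n)^2}\Big|\sum_{t\le n}x_te^{\ii t\lambda}\Big|^2.\]
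The function $g_n$ is a probability density, and $C_n=Q_n(\hat\epsilon)$, where
\[Q_n(y)=\int F_n(y;\lambda)g_n(\lambda)\,d\lambda=\frac1n\sum_{s,t=1}^nK\Big(\frac{s-t}{h_n}\Big)\hat\rho_n(s-t)\,y_sy_t.\]
By Lemma~\ref{basic}(i), for $n\in\Delta_k$,
\begin{equation}
Q_n(y+z)\ge Q_n(y)-c\,2^{-k}\Big(Z_k(y;g_n)^{1/2}Z_k(z;g_n)^{1/2}+Z_k(z;g_n)\Big).\label{low}
\end{equation}
If $\hat\rho_n(s)\to1$ for every $s$, then $C=\sum_s\gamma(s)$. Finally, for any $p$, we denote by $\Pi_n$ the orthogonal projection onto the columns of $X$, so that $\hat\epsilon=\epsilon-\Pi_n\epsilon$.

\subsection{Theorem~\ref{th1}}

\begin{proof}
\emph{Parameters.} The construction has levels $j\ge1$, and the constants $c$ do not depend on $j$. We often omit the index $j$. Let $r=j^7$, let $B\ge100(r+1)$ be a power of two, and put
\[\Lambda=20\cdot2^r,\qquad a_0=1,\qquad a_j=a_{j-1}\Lambda^{2^r}.\]
We then choose a power of two $n=n_j$, and define $k$ by $2^k=2n$. Let $L$ be the largest power of two such that $\ell:=LB^{r+1}\le\delta h_n$. By (B), we can take $n_j\geq 4n_{j-1}$ (with $n_0=1$) so large that
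\begin{equation}
a_j\le\psi(n)\wedge n^{1/4},\qquad L\ge8ja_j^2,\qquad j2^rm_k\le n.\label{choice}
\end{equation}
Since $\ell\le m_k$, the integer $\ell$ divides $n2^{-r}$, and $j\ell\le n/2$. For $1\le i\le r$, let
\[S_i=\{LB^i,\dots,LB^i+L-1\}.\]
These are disjoint subsets of $[1,\ell]$.

\medskip\noindent\emph{The design.} Let $b_0(t),b_1(t),\dots$ be the digits of $\lfloor(t-1)/L\rfloor$ in base $B$. For $\sigma\in\{-1,1\}^r$, put
\[u_\sigma(t)=\prod_{i=1}^r\sigma_i^{\,b_i(t)}.\]
Cut $(n,2n]$ into $2^r$ consecutive segments of equal length, and label them by the vectors $\sigma$. Let $n(\sigma)$ be the right end of the segment labelled $\sigma$. If this segment is the $q$-th one, we set on it
\[x_t=a_{j-1}\Lambda^qu_\sigma(t).\]
Set also $x_t=1$ for $t\le n_1$, and $x_t=a_j$ for $2n_j<t\le n_{j+1}$.

By~\eqref{choice}, $1\le|x_t|\le\psi(t)\wedge t^{1/4}$, which gives (C2) and (C3). At level $j$, we have $x_{t+1}\ne x_t$ only if $t$ is a multiple of $L$ in $[n,2n]$. This level thus contributes at most $8a_j^2n/L\le n_j/j$ to $\sum_t(x_{t+1}-x_t)^2$. Hence $\sum_{t\le N}(x_{t+1}-x_t)^2=o(N)$. With (C3), this gives $\hat\rho_N(s)\to1$ for every $s$. So the design is a Hannan design.

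We claim that
\begin{equation}
\sigma_i\sigma_{i'}\,\hat\rho_{n(\sigma)}(s-s')\ge\tfrac12\qquad(s\in S_i,\ s'\in S_{i'}).\label{match}
\end{equation}
Let $v\in\ell^2(\mathbb{Z})$ be the unit vector $(x_1,\dots,x_{n(\sigma)})/d(n(\sigma))$. The energy of $v$ before the segment $\sigma$ is at most $2^{r+1}\Lambda^{-2}\le0.01$ times its energy on this segment. Call a point $t$ of the segment \emph{good} if none of $b_0(t),\dots,b_r(t)$ equals $B-1$. The proportion of good points is at least $1-(r+1)/B\ge0.99$. Therefore $g:=\sum_{t\text{ good}}v_t^2\ge0.98$.

Let $t$ be good and $s\in S_i$. Passing from $t$ to $t+s$ increases the digit $b_i$ by one and the digit $b_0$ by at most one, with no carry. So $t+s$ lies in the same segment, and $v_{t+s}=\sigma_iv_t$. Bounding the other terms by the Cauchy--Schwarz inequality, we get
\[\sum_t\sigma_iv_{t+s}v_t\ge g-(1-g)\ge0.96.\]
The unit vectors $\sigma_iv_{\cdot+s}$ are thus all within distance $\sqrt{0.08}$ of $v$. Their mutual inner products are at least $0.84$, which proves~\eqref{match}.

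\medskip\noindent\emph{The errors.} Take independent random variables indexed by $t\in\mathbb{Z}$: uniform signs $\epsilon^{[0]}_t$ and $\xi_{j,i,t}$ (for $j\geq1$ and $1\le i\le j^7$), and Bernoulli variables $\eta_{j,t}$ with mean $j/n_j$. Let $\F_t$ be generated by those with time index at most $t$, and let $\mathbb{T}$ be the shift. Put
\[e^{[j]}_t=\sum_{i=1}^r\xi_{j,i,t}\,\eta_{j,t-LB^i},\qquad\epsilon^{[j]}_t=A\sum_{s=0}^{L-1}e^{[j]}_{t-s},\qquad A=\frac{j\sqrt n}{rL}.\]
The $e^{[j]}_t$ are martingale differences with variance $rj/n$. Hence
\[\|\epsilon^{[j]}\|_H=AL\sqrt{rj/n}=j^{3/2}r^{-1/2}=j^{-2}.\]
So $\epsilon=\sum_{j\ge0}\epsilon^{[j]}$ is a Hannan process with $\|\epsilon\|_H\le3$. The levels being independent, $1\le C\le9$.

The variable $\epsilon_0^{[j]}/A$ is a sum of $rL$ independent symmetric variables with values in $\{-1,0,1\}$, and its variance is $rLj/n\le1$. Therefore
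\[\E\big(\epsilon_0^{[j]}\big)^4\le4A^4\,\frac{rLj}{n}=\frac{4j^5n}{(rL)^3}.\]
For fixed $j$, $L$ is of order $h_n$. If $h_n^3/n\to\infty$, we can thus choose $n_j$ so that this bound is at most $16^{-j}$. Then $\epsilon_0\in\mathbb{L}^4$.

\medskip\noindent\emph{Divergence.} Let $E_j$ be the event that $\eta_{j,t}=1$ for some $t\in[1,n/2]$. We have $\PP(E_j)\ge1-e^{-j/2}$. On $E_j$, let $\tau$ be the first such $t$, and put $\sigma_i=\xi_{j,i,\tau+LB^i}$. The contribution of $\eta_{j,\tau}$ to the errors is the sequence $y$ equal to $A\sigma_i$ on $\tau+S_i$, for $1\le i\le r$, and to zero elsewhere. It is supported in $[1,n]$. Put $z=\epsilon-y$. The sign $\xi_{j,i,\tau+LB^i}$ multiplies only $\eta_{j,\tau}$. So, given $E_j$ and $\tau$, the vector $\sigma$ is uniform and independent of $z$.

We examine the estimator at the random time $n(\sigma)\in\Delta_k$. Since $\ell\le\delta h_{n(\sigma)}$, inequality~\eqref{match} and Lemma~\ref{basic}(ii) give
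\[Q_{n(\sigma)}(y)\ge\frac1{2n}\cdot\frac{(ArL)^2}4=\frac{j^2}8,\qquad Z_k(y;g_{n(\sigma)})\le j^2n.\]
In the following sums, $\varsigma$ runs over $\{-1,1\}^r$. By independence, Jensen's inequality in the signs $\sigma$, and Lemma~\ref{basic}(iii),
\[\E\big(\one_{E_j}Z_k(z;g_{n(\sigma)})\big)=2^{-r}\sum_\varsigma\E\big(\one_{E_j}Z_k(z;g_{n(\varsigma)})\big)\le2^{-r}\sum_\varsigma\E Z_k(\epsilon;g_{n(\varsigma)})\le72n.\]
By Lemma~\ref{basic}(ii) and~\eqref{choice},
\[\E\big(\one_{E_j}Z_k(\Pi_{n(\sigma)}\epsilon;g_{n(\sigma)})\big)\le m_k\sum_\varsigma\E\|\Pi_{n(\varsigma)}\epsilon\|_2^2\le9\cdot2^rm_k\le9n.\]
Hence, with probability at least $1-e^{-j/2}-c/j$, the event $E_j$ occurs and $Z_k(z-\Pi_{n(\sigma)}\epsilon;g_{n(\sigma)})\le jn$. In that case~\eqref{low} gives
\[C_{n(\sigma)}\ge j^2/8-cj^{3/2}.\]
These probabilities tend to $1$, so almost surely this happens for infinitely many $j$.
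\end{proof}

\subsection{A maximal inequality}

\begin{Prop}\label{max}
Assume~\eqref{LL}. Let $\mu_k$ be probability measures and let $u_k=(u_{k,t})_t$ be sequences bounded by $1$, all deterministic. For every Hannan process,
\[\E\sup_{k\ge1}\big(2^{-k}Z_k(u_k\epsilon;\mu_k)\big)^{1/2}\le c\,\|\epsilon\|_H,\]
where $u_k\epsilon=(u_{k,t}\epsilon_t)_t$ and $c$ depends only on $(h_n)$.
\end{Prop}

\begin{proof}
By~\eqref{dec}, it suffices to treat a stationary martingale difference sequence $(e_t)$, whose filtration we still denote by $(\F_t)$. Write
\[Z_k=Z_k(u_ke;\mu_k),\qquad w_t=e_t^2+\E(e_t^2|\F_{t-1}),\qquad\eta=\E w_0=2\E e_0^2.\]
Doob's inequality gives $\E Z_k\le2^{k+1}\eta$. We may therefore discard finitely many $k$ and assume that $2^{r_k}\ge\log k$. We shall find absolute constants $c_0$ and $c$ such that
\begin{equation}
\PP\Big(\sup_k2^{-k}Z_k>c_0\Big)\le c\,\eta^{3/4}.\label{weak}
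\end{equation}
By homogeneity, $\sup_k(2^{-k}Z_k)^{1/2}$ then exceeds $x$ with probability at most $c(\|e_0\|_{\mathbb{L}^2}/x)^{3/2}$, and the proposition follows by integration. To prove~\eqref{weak} we may assume $\eta\le1$. When $k$ is fixed, we write $N=2^k$ and $R=r_k$.

\medskip\noindent\emph{Step 1: a pathwise bound.} Let $s_0=0,s_1,\dots,s_m$ be real numbers. Put $\bar s_t=\max_{0\le i\le t}s_i$ and $\underline s_t=\max_{0\le i\le t}(-s_i)$. Summation by parts gives $\sum_t\bar s_{t-1}(s_t-s_{t-1})\le\bar s_ms_m-\bar s_m^2/2$. Hence, as in~\cite{ABPST},
\[\bar s_m^2\le4s_m^2-4\sum_t\bar s_{t-1}(s_t-s_{t-1}).\]
Adding the same inequality for $-s$ and expanding $s_m^2$, we get
\[\max_ts_t^2\le8\sum_t(s_t-s_{t-1})^2+\sum_t(16s_{t-1}-4\bar s_{t-1}+4\underline s_{t-1})(s_t-s_{t-1}).\]
The coefficient in the last sum is at most $20\max_t|s_t|$ in modulus.

In a block $I$, apply this to the real and imaginary parts of the partial sums of $u_{k,t}e_te^{\ii t\lambda}$. Let $z_I$ be the integral with respect to $\mu_k$ of the sum of the two squared maxima, and let $z=\sum_Iz_I$. We obtain $\F_{t-1}$-measurable variables $H_t$ such that
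\begin{equation}
Z_k\le z\le8\sum_{t\le N}w_t+\sum_{t\le N}H_te_t,\qquad H_t^2\le400z_I\quad(t\in I).\label{path}
\end{equation}

\medskip\noindent\emph{Step 2: few scales contain a heavy block.} For $t$ in a block $I$, let $v_t=\sum_{s\in I,\,s\le t}w_s$. For $0\le r\le R$, put
\[a_r=3\cdot2^{-r}N,\qquad\tau_r=\tau_{k,r}=\min\{1\le t\le N:v_t>a_r\},\]
with $\min\emptyset=N+1$. Set $\tau_{R+1}=0$, so that $\tau_{R+1}<\tau_R\le\dots\le\tau_0$. Let
\[G^-=\Big\{\sup_n\frac1n\sum_{-n<t\le0}w_t\le1\Big\}\in\F_0,\qquad G^+=\Big\{\sup_n\frac1n\sum_{0<t\le n}w_t\le1\Big\}.\]
By the maximal ergodic theorem, each of these events has probability at least $1-\eta$. We claim that, for every $r\geq0$,
\begin{equation}
\sum_{k:\ r_k\ge r}\PP(G^-,\ \tau_{k,r}\le2^k)\le(r+1)2^{r+1}\eta.\label{count}
\end{equation}
Cut $(-N,N]$ into $2^{r+1}$ intervals $J$ of length $2^{k-r}$. Let $A_J$ be the average of $w$ on $J$, and $A$ its average on $(-N,N]$. Then
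\[A\wedge2-2^{-r-1}\sum_J(A_J\wedge2)=2^{-r-1}\min\Big(\sum_J(A_J-2)_+,\ \sum_J(2-A_J)_+\Big).\]
Each block lies in one interval $J$, so the first sum in the minimum is at least $1$ when $\tau_r\le N$. The second is at least $1$ on $G^-$. Put $\alpha_k=\E\big(2\wedge2^{-k}\sum_{t=1}^{2^k}w_t\big)$. This sequence is nondecreasing by concavity, and lies in $[0,\eta]$. Taking expectations, we find
\[\PP(G^-,\ \tau_{k,r}\le2^k)\le2^{r+1}(\alpha_{k+1}-\alpha_{k-r}).\]
The sum over $k$ telescopes, which proves~\eqref{count}.

\medskip\noindent\emph{Step 3: exponential bounds between the stopping times.} We have $e^{x-x^2/2}\le1+x+x^2/2$ for all real $x$. So, for every $\theta$, the process $\exp\sum_{s\le t}(\theta H_se_s-\theta^2H_s^2w_s/2)$ is a supermartingale (see~\cite{BT}). Define
\[\omega_R=\frac12,\quad y_R=4\cdot2^R,\qquad\omega_r=\frac1{2(r+1)(r+2)},\quad y_r=r+1\quad(0\le r<R),\]
and $\theta_r=\omega_r/(400a_r)$. Then $\sum_r\omega_r\le1$ and $\sum_ry_r/\theta_r\le cN$. Let $B_{k,r}$ be the event that, for some $t\le N$,
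\[\sum_{\tau_{r+1}<s\le t}\big(\theta_rH_se_s-\theta_r^2H_s^2w_s/2\big)>y_r.\]
The maximal inequality for nonnegative supermartingales, applied from time $\tau_{r+1}$, gives
\[\PP(B_{k,R})\le k^{-4},\qquad\PP(G^-\cap B_{k,r})\le e^{-r-1}\,\PP(G^-,\ \tau_{r+1}\le N)\quad(r<R).\]
By~\eqref{count}, and since $2<e$,
\begin{equation}
\sum_k\sum_{r<r_k}\PP(G^-\cap B_{k,r})\le\eta\sum_{r\ge0}(r+2)2^{r+2}e^{-r-1}\le c\eta.\label{bad}
\end{equation}

Suppose that $G^+$ occurs and that none of $B_{k,0},\dots,B_{k,R}$ does. Then $\tau_0=N+1$. In each block, the sum of the $w_t$ with $t<\tau_r$ is at most $a_r$. So by~\eqref{path},
\[\sum_{\tau_{r+1}<t<\tau_r}H_te_t\le\frac{\theta_r}2\,400a_rz+\frac{y_r}{\theta_r}=\frac{\omega_rz}2+\frac{y_r}{\theta_r}.\]
Any remaining time $t\in[1,N]$ is one of $\tau_1,\dots,\tau_R$. If $r$ is the least index with $\tau_r=t$, then $t<\tau_{r-1}$, and so $e_t^2\le a_{r-1}$. These times contribute at most $20\sqrt z\sum_{r\ge1}\sqrt{a_{r-1}}\le c\sqrt{Nz}$. Altogether,
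\[z\le cN+z/2+c\sqrt{Nz}.\]
Therefore $Z_k\le z\le c_0N$, with an absolute constant $c_0$.

\medskip\noindent\emph{Step 4: conclusion.} By~\eqref{bad} and Markov's inequality, the probability in~\eqref{weak} is at most
\[c\eta+\sum_k\PP(B_{k,r_k},\ Z_k>c_02^k)\le c\eta+\sum_k\min(k^{-4},c\eta)\le c\eta^{3/4}.\qedhere\]
\end{proof}

\subsection{Theorems~\ref{th2} and~\ref{th3}: sufficiency}

Call a process \emph{simple} if it has the form $\zeta_t=\sum_{|i|\le q}e^{(i)}_{t+i}$, where each $e^{(i)}_t=e^{(i)}_0\circ\mathbb{T}^t$ is a bounded martingale difference sequence for $(\F_t)$. Simple processes are dense for $\|\cdot\|_H$. Indeed, take $\zeta_t=\sum_{|i|\le q}P_{t+i}(\epsilon_t\one_{\{|\epsilon_t|\le T\}})$, and let $T$ and then $q$ tend to infinity. We write $\Phi_\epsilon(\lambda)=\sum_s\gamma(s)\cos(s\lambda)$.

\begin{Prop}\label{spec}
Assume~\eqref{LL}. For every Hannan process and all deterministic probability measures $\mu_k$,
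\[\int\max_{n\in\Delta_k}|F_n(\epsilon;\lambda)-\Phi_\epsilon(\lambda)|\,\mu_k(d\lambda)\xrightarrow[k\to\infty]{}0\quad\text{a.s.}\]
\end{Prop}

\begin{proof}
Put $\mathcal{N}(y)=\sup_k(2^{-k}Z_k(y;\mu_k))^{1/2}$. By Lemma~\ref{basic}(i), replacing $\epsilon$ by $\zeta$ changes each integral by at most
\[c\,\mathcal{N}(\epsilon-\zeta)\mathcal{N}(\epsilon+\zeta)+\|\epsilon-\zeta\|_H\|\epsilon+\zeta\|_H.\]
By Proposition~\ref{max}, this tends to $0$ in probability as $\|\epsilon-\zeta\|_H\to0$. It is thus enough to treat a simple process $\zeta$. The constants may now depend on $\zeta$.

By the ergodic theorem, the terms of $F_n(\zeta;\lambda)$ with lag at most $2q$ converge almost surely to $\Phi_\zeta(\lambda)$, uniformly in $\lambda$. The other terms add up to $2U_n/n$, where
\[U_n=\sum_{t=1}^n\zeta_t\sum_{2q<j<t}b_j\zeta_{t-j},\qquad b_j=K(j/h_n)\cos(j\lambda).\]
Write $N=2^k$ and $m=m_k$. We first show that, for arbitrary coefficients $|b_j|\le1$ which do not depend on $n$ and vanish for $j>m$,
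\begin{equation}
\Big\|\max_{n\le N}|U_n|\Big\|_{\mathbb{L}^s}\le c\sqrt{sNm}\qquad(1\le s\le N/m).\label{mom}
\end{equation}

We may assume $m>2q$. Expanding $\zeta$, it suffices to bound a martingale of the form
\[W_n=\sum_{t=1}^ne_{t+i}V_t,\qquad V_t=\sum_{2q<j<t}b_je'_{t-j+i'},\]
where $|i|,|i'|\le q$ and $e,e'$ are martingale differences bounded by $1$. Put $\G_t=\F_{t+i}$ and $L=2m$. Then $V_t$ is $\G_{t-1}$-measurable, and $\E(e^{uV_t}|\G_{t-L-1})\le e^{u^2L/2}$ for all real $u$. Integrating against a Gaussian law in $u$, we get
\[\E(e^{aV_t^2}|\G_{t-L-1})\le(1-2aL)^{-1/2}\le e^{2aL}\qquad(0\le aL\le1/4).\]
Apply H\"older's inequality to the $L$ residue classes modulo $L$, and condition successively within each class. For $|\theta|\le1/(3L)$, this gives
\[\E\exp\Big(2\theta^2\sum_{t\le N}V_t^2\Big)\le\exp\big(4\theta^2L^2\lceil N/L\rceil\big)\le\exp(12\theta^2LN).\]
Moreover $\E\exp(2\theta W_N-2\theta^2\sum_{t\le N}V_t^2)\le1$. By the Cauchy--Schwarz inequality, $\E e^{\theta W_N}\le\exp(12\theta^2mN)$. With $\theta=\frac16\sqrt{s/(Nm)}$, Doob's inequality yields $\PP(\max_{n\le N}|W_n|>x)\le2e^{s/3-\theta x}$. This implies~\eqref{mom}.

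Now let $U_n(h,\lambda)$ correspond to $b_j=K(j/h)\cos(j\lambda)$. For $n\in\Delta_k$, by~\eqref{scale},
\[|U_n(h_n,\lambda)|\le|U_n(m,\lambda)|+\int_{m/4}^m|\partial_hU_n(h,\lambda)|\,dh.\]
The derivative is a sum of the same type, with coefficients bounded by $c/m$. Let $\Xi_k=\int\max_{n\in\Delta_k}n^{-1}|U_n(h_n,\lambda)|\,\mu_k(d\lambda)$. By~\eqref{mom} and Minkowski's inequality, $\|\Xi_k\|_{\mathbb{L}^s}\le c\sqrt{s/M_k}$. For large $k$ we may take $s=2\log k$, and Markov's inequality gives
\[\PP\big(\Xi_k>c\sqrt{(\log k)/M_k}\big)\le k^{-2}.\]
Hence $\Xi_k\to0$ almost surely.
\end{proof}

The next lemma controls $\hat\beta$. It is the only place where the proof of sufficiency needs~\eqref{S} or~\eqref{L}.

\begin{Lem}\label{beta}
Let $(x_t)$ be a column of a Hannan design, with norm $d(n)$. Assume either~\eqref{S}, or both~\eqref{L} and~\eqref{LL}. For every Hannan process,
\[T_k(\epsilon):=\frac1{d(2^k)\sqrt{M_k}}\max_{n\le2^k}\Big|\sum_{t=1}^nx_t\epsilon_t\Big|\xrightarrow[k\to\infty]{}0\quad\text{a.s.}\]
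\end{Lem}

\begin{proof}
For a simple process $\zeta$, the maximal form of Azuma's inequality gives $\PP(T_k(\zeta)>a)\le c\exp(-a^2M_k/c)$. This is summable by~\eqref{LL}. By density and~\eqref{dec}, it remains to show that
\[\E\sup_kT_k(e)\le c\|e_0\|_{\mathbb{L}^2}\]
for every stationary martingale difference sequence $e$.

Under~\eqref{L}, put $u_{k,t}=x_t/\max_{s\le2^k}|x_s|$ for $t\le2^k$. The Cauchy--Schwarz inequality over the $2^{r_k}\le M_k$ blocks gives $T_k(e)^2\le c\,2^{-k}Z_k(u_ke;0)$. So Proposition~\ref{max} applies.

Under~\eqref{S}, split $e_t$ according to whether $e_t^2\le k$, $k<e_t^2\le2^k$ or $e_t^2>2^k$, and center each part conditionally on the past. Use Burkholder's inequality in $\mathbb{L}^4$ for the first part and Doob's inequality for the second. For the third, use the first moment and $\sum_{t\le2^k}|x_t|\le2^{k/2}d(2^k)$. We get
\[\PP(T_k(e)>3)\le c\,\E\Big(\frac{e_0^4}{M_k^2}\one_{\{e_0^2\le k\}}+\frac{e_0^2}{M_k}\one_{\{k<e_0^2\le2^k\}}+2^{k/2}|e_0|\one_{\{e_0^2>2^k\}}\Big).\]
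By~\eqref{S2} and $M_k\ge ck$, the sum over $k$ of the right-hand side is at most $c\,\E e_0^2$. By homogeneity, $\PP(\sup_kT_k(e)>x)\le c\,\E e_0^2/x^2$. We conclude by integration.
\end{proof}

\begin{proof}[Proof of sufficiency]
Consider a doubling design under~\eqref{S}, or a flat design under~\eqref{LL}. Let $g_{n,j}$ be the density $g_n$ built from column $j$, and put $\bar g_k=\sum_j\max_{n\in\Delta_k}g_{n,j}$. The Carleson--Hunt inequality~\cite{Hunt} states that, with an absolute constant,
\[\int_{-\pi}^\pi\max_{n\le N}\Big|\sum_{t=1}^nx_te^{\ii t\lambda}\Big|^2d\lambda\le c\sum_{t=1}^Nx_t^2.\]
Together with~\eqref{D}, it gives $1\le\int\bar g_k\le c$. Let $\mu_k$ have density proportional to $\bar g_k$.

The matrices $\widehat\Gamma_n^*$ and $\Gamma_n$ are Toeplitz with symbols $F_n(\hat\epsilon;\cdot)$ and $\Phi_\epsilon$. So for $n\in\Delta_k$, the entry $(j,l)$ of $D(n)^{-1}X^\top(\widehat\Gamma_n^*-\Gamma_n)XD(n)^{-1}$ is bounded in modulus by
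\begin{equation}
\int|F_n(\hat\epsilon;\lambda)-\Phi_\epsilon(\lambda)|\sqrt{g_{n,j}(\lambda)g_{n,l}(\lambda)}\,d\lambda\le c\int|F_n(\hat\epsilon;\lambda)-\Phi_\epsilon(\lambda)|\,\mu_k(d\lambda).\label{entry}
\end{equation}
By (C5), \eqref{D} and Lemma~\ref{beta}, we have $\max_{n\in\Delta_k}\|\Pi_n\epsilon\|_2^2=o(M_k)$ almost surely. Lemma~\ref{basic}(ii) then gives
\[\max_{n\in\Delta_k}2^{-k}Z_k(\Pi_n\epsilon;\mu_k)\to0\quad\text{a.s.}\]
By Proposition~\ref{max}, $2^{-k}Z_k(\epsilon;\mu_k)$ is almost surely bounded. By Lemma~\ref{basic}(i), we may thus replace $\hat\epsilon$ by $\epsilon$ on the right of~\eqref{entry}, up to an error tending to $0$. Proposition~\ref{spec} shows that~\eqref{entry} tends to $0$ almost surely. Since $D(n)(X^\top X)^{-1}D(n)$ converges, $C_n\to C$ almost surely.

For statement (b) of Theorem~\ref{th2}, repeat this argument with the single value $n=2^k$ in place of $\Delta_k$. Then $\int\bar g_k=p$, and Lemma~\ref{beta} directly gives $\|\Pi_{2^k}\epsilon\|_2^2=o(M_k)$. Condition~\eqref{D} is no longer needed.
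\end{proof}

\subsection{Theorem~\ref{th3}: necessity}

\begin{proof}
Suppose that $M_k/\log k$ does not tend to infinity. There is $\eta>0$ such that $e^{-\eta M_k}\ge1/k$ for infinitely many $k$. Since $M_k$ is monotone, $\sum_ke^{-\eta M_k}=\infty$.

Take $x_t\equiv1$ and i.i.d.\ standard Gaussian errors. Let $n=2^k$ be large, and put $\ell=\lceil\delta h_n\rceil$. Choose two intervals $I,I'\subset\Delta_k$ of $\ell$ integers, at distance more than $h_n$ from each other. The unit vector $v=(\one_I-\one_{I'})/\sqrt{2\ell}$ is orthogonal to the design. Since $\hat\rho_n(s)=1-|s|/n$,
\[Q_n(v)\ge\frac{\ell}{4n}\ge\frac\delta{4M_k}.\]

The standard Gaussian variable $\xi=\sum_tv_t\epsilon_t$ is independent of $\epsilon-\xi v$, and the latter determines $\epsilon_1,\dots,\epsilon_{n/2}$. Given $\epsilon-\xi v$, we have $C_n-1=\varphi(\xi)$, where $\varphi$ is a quadratic polynomial with leading coefficient $Q_n(v)$. Let $s=\sqrt{\eta M_k}$. For every $u\in[0,1]$,
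\[\varphi(u+s)-2\varphi(u)+\varphi(u-s)=2s^2Q_n(v)\ge\delta\eta/2,\]
so $|\varphi|\ge\delta\eta/8$ at one of the three points. This inequality therefore holds on a subset of $[-s-1,s+1]$ of Lebesgue measure at least $1/3$. Consequently,
\[\PP\big(|C_n-1|\ge\delta\eta/8\ \big|\ \epsilon_1,\dots,\epsilon_{n/2}\big)\ge c\,e^{-(s+1)^2/2}\ge c\,e^{-\eta M_k}.\]
By L\'evy's conditional Borel--Cantelli lemma, almost surely $|C_{2^k}-1|\ge\delta\eta/8$ for infinitely many $k$.
\end{proof}

\subsection{Theorem~\ref{th2}: necessity}

\begin{proof}
Suppose that~\eqref{S} fails. The example announced in the theorem contradicts both (a) and (b), so it suffices to construct it. If~\eqref{LL} also fails, the previous example works. We therefore assume~\eqref{LL}.

In the sum~\eqref{S2}, the indices with $M_k>b$ contribute at most $1$. We can thus choose $b_j\geq1$, with $b_{j+1}>2^{b_j}$, such that the disjoint sets
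\[\mathcal{K}_j=\{k:\ k\le b_j\le2^k,\ 2\le M_k\le b_j\},\qquad j\ge1,\]
satisfy $\sum_{k\in\mathcal{K}_j}1/M_k\ge8^j$. Let the errors be i.i.d.\ and symmetric, with
\[\PP(\epsilon_0^2=4^jb_j)=8^{-j}/b_j\qquad(j\ge1),\]
and $\epsilon_0=0$ otherwise. Their variance is $1$.

For $k\in\mathcal{K}_j$, the integer $N_k=\lfloor b_j/M_k\rfloor$ lies between $1$ and $2^{k-1}$. Choose $J_k\subset\Delta_k$ with $N_k$ elements, and put
\[x_t=1+\sqrt{2^{k-j}/N_k}\qquad(t\in J_k).\]
Put $x_t=1$ at all other times. Then $\sum_{t\le n}(x_t-1)^2=o(n)$. It follows that $d(n)^2\sim n$, that (C3) holds, and that $\hat\rho_n(s)\to1$ for every $s$. So this is a doubling design, and $C=1$.

Let $k\in\mathcal{K}_j$. With probability at least $N_k8^{-j}/(2b_j)\ge8^{-j}/(4M_k)$, some $t\in J_k$ has $\epsilon_t^2=4^jb_j$. For such a $t$, we have $(x_t\epsilon_t)^2\ge2^{k+j}M_k$. Condition on everything except the sign of the first such $\epsilon_t$. At least one of its two values gives
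\begin{equation}
\Big(\sum_{t=1}^{2^k}x_t\epsilon_t\Big)^2\ge2^{k+j}M_k.\label{big}
\end{equation}
So the probability of~\eqref{big} given $\epsilon_1,\dots,\epsilon_{2^{k-1}}$ is at least $8^{-j-1}/M_k$. These bounds have an infinite sum, and hence~\eqref{big} occurs infinitely often, almost surely. For $n=2^k$, put $\chi_k=\sqrt{h_n}\,|\hat\beta-\beta|$. Since $d(n)^2\sim n$ and $h_n=n/M_k$, we obtain $\limsup_k\chi_k=\infty$ almost surely.

It remains to pass to the residuals $\hat\epsilon=\epsilon-(\hat\beta-\beta)x$. Since $x_t\ge1$, we have $\hat\rho_n(s)\ge1/2$ for $|s|\le h_n$ when $n$ is large. Therefore
\[Q_n(x)=\frac{d(n)^2}n\sum_sK(s/h_n)\hat\rho_n(s)^2\ge c_1h_n\]
for some $c_1>0$. By Lemma~\ref{basic}(ii), $2^{-k}Z_k(x;g_n)\le ch_n$. By Proposition~\ref{max}, the variable $\mathcal{N}=\sup_k(2^{-k}Z_k(\epsilon;g_{2^k}))^{1/2}$ is almost surely finite. Inequality~\eqref{low} now gives
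\[C_{2^k}\ge c_1\chi_k^2-c\,(\chi_k\mathcal{N}+\mathcal{N}^2).\]
Hence $\limsup_kC_{2^k}=+\infty$ almost surely.
\end{proof}

\begin{thebibliography}{99}

\bibitem{ABPST} B. Acciaio, M. Beiglb\"ock, F. Penkner, W. Schachermayer and J. Temme. A trajectorial interpretation of Doob's martingale inequalities. \emph{Ann. Appl. Probab.}, 23, 2013.

\bibitem{Atch} Y. F. Atchad\'e. Kernel estimators of asymptotic variance for adaptive Markov chain Monte Carlo. \emph{Ann. Statist.}, 39:990--1011, 2011.

\bibitem{BT} B. Bercu and A. Touati. Exponential inequalities for self-normalized martingales with applications. \emph{Ann. Appl. Probab.}, 18, 2008.

\bibitem{Caron} E. Caron. Asymptotic distribution of least square estimators for linear models with dependent errors. arXiv:1806.05287, 2018.

\bibitem{CD} E. Caron and S. Dede. Asymptotic distribution of least squares estimators for linear models with dependent errors: regular designs. arXiv:1710.05963, 2017.

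\bibitem{Cuny} C. Cuny. A compact LIL for martingales in 2-smooth Banach spaces with applications. \emph{Bernoulli}, 21, 2015.

\bibitem{Dam} H. Damerdji. Strong consistency and other properties of the spectral variance estimator. \emph{Management Science}, 37, 1991.

\bibitem{DMV} J. Dedecker, F. Merlev\`ede and D. Voln\'y. On the weak invariance principle for non-adapted sequences under projective criteria. \emph{J. Theoret. Probab.}, 20, 2007.

\bibitem{dJ} R. M. de Jong. A strong consistency proof for heteroskedasticity and autocorrelation consistent covariance matrix estimators. \emph{Econometric Theory}, 16, 2000.

\bibitem{FJ} J. M. Flegal and G. L. Jones. Batch means and spectral variance estimators in Markov chain Monte Carlo. \emph{Ann. Statist.}, 38, 2010.

\bibitem{GL} M. Ge and Y. Liu. Time-uniform dependent central limit theory. arXiv:2610.29288, 2026.

\bibitem{GW} P. W. Glynn and W. Whitt. The asymptotic validity of sequential stopping rules for stochastic simulations. \emph{Ann. Appl. Probab.}, 2, 1992.

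\bibitem{Hannan} E. J. Hannan. Central limit theorems for time series regression. \emph{Z. Wahrsch. Verw. Gebiete}, 26:157--170, 1973.

\bibitem{Hunt} R. A. Hunt. On the convergence of Fourier series. In \emph{Orthogonal Expansions and their Continuous Analogues}, Southern Illinois University Press, 1968.

\bibitem{JKRW} R. L. Jones, R. Kaufman, J. M. Rosenblatt and M. Wierdl. Oscillation in ergodic theory. \emph{Ergodic Theory Dynam. Systems}, 18, 1998.

\bibitem{VFJ} D. Vats, J. M. Flegal and G. L. Jones. Strong consistency of multivariate spectral variance estimators. arXiv:1507.08266, 2015.

\end{thebibliography}

\end{document}
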